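\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\dn}{\,d\nu}

\title{Multilevel symmetrized Toeplitz matrix-sequences:\\ a short self-contained proof of the spectral distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real Toeplitz matrix becomes symmetric when it is multiplied by the anti-identity matrix. Ferrari, Furci, and Serra-Capizzano, as well as Mazza and Pestana, determined the asymptotic spectrum of this product in the multilevel setting: if $f\in L^1([-\pi,\pi]^k)$ has real Fourier coefficients, then the eigenvalues of $\{Y_\bn T_\bn[f]\}_\bn$ are distributed as $|f|$ and $-|f|$ with equal weights, as all the components of $\bn$ tend to infinity. In this note we give a short proof of this theorem under the same hypotheses. It consists of two applications of the triangle inequality in an eigenvector basis, together with Fej\'er's theorem. It needs no Szeg\H{o}-type theorem, no approximation theory for matrix-sequences, and no distinction between even and odd sizes. It also gives an explicit error bound for compactly supported $C^2$ test functions.
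\end{abstract}

\section{Introduction}

The convergence of iterative methods for a symmetric linear system can be estimated from the eigenvalues of the coefficient matrix. To bring this advantage to real non-symmetric Toeplitz systems, Pestana and Wathen \cite{PW} proposed multiplying the Toeplitz matrix $T_n[f]$ by the anti-identity matrix $Y_n$. For $f\in L^1([-\pi,\pi])$ with real Fourier coefficients, the eigenvalues of $\{Y_nT_n[f]\}_n$ were shown to be distributed as $\pm|f|$ in \cite{FFHMS,MP1}. The result was extended to $k$-variate functions by Ferrari, Furci, and Serra-Capizzano \cite{FFS} and by Mazza and Pestana \cite{MP2}. Localization results for the unilevel case can be found in \cite{BEGMSV}.

The four proofs in \cite{FFHMS,FFS,MP1,MP2} have a common plan. The matrix is brought to a $2\times2$ block form, with a separate treatment of odd sizes. The diagonal blocks are shown to be negligible, and the generalized Szeg\H{o} theorem for $L^1$ symbols is applied to what remains. The errors are controlled through approximating classes of sequences (a.c.s.) in \cite{FFHMS,FFS} and through Generalized Locally Toeplitz (GLT) sequences in \cite{MP1,MP2}.

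The aim of this note is to prove the multilevel theorem, for every $k\ge1$ and every $f\in L^1([-\pi,\pi]^k)$ with real Fourier coefficients, without any of these tools. We estimate the sums $\sum_j|\lambda_j-t|$, $t\in\mathbb R$, directly from above and from below. From matrix theory we need only that a real symmetric matrix has a real orthonormal eigenvector basis. From Fourier analysis we need orthogonality and the $L^1$ convergence of Fej\'er means.

The idea of enclosing a convex spectral sum between an integral of the symbol and an integral of the smoothed symbol is due to Berezin \cite{Berezin} and Lieb \cite{Lieb}. The work closest to ours in method is that of Camper and Mitkovski \cite{CM}, who derive Szeg\H{o} theorems for real-valued symbols in this way. The test functions $|x-t|$ are familiar from one-dimensional potential theory; see \cite{CW}. Our contribution is the adaptation of these ideas to symmetrized matrices, where the symbol and the weights are complex and Jensen's inequality does not apply as it stands. No result from these papers is used in the proof.

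Section~\ref{sec:prelim} fixes the notation and recalls Fej\'er's theorem with its proof. Section~\ref{sec:main} proves the distribution result, first for the test functions $|x-t|$ and then in general. Section~\ref{sec:further} gives the error bound and compares the argument with that of Berezin and Lieb. Two examples are computed in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} contains the conclusions.

\section{Preliminaries on Toeplitz matrices}\label{sec:prelim}

Let $k\ge1$, let $\bn=(n_1,\dots,n_k)$ have positive integer components, and put $N=N(\bn)=n_1\cdots n_k$ and $\mathbf 1=(1,\dots,1)$. The notation $\bn\to\infty$ stands for $\min_i n_i\to\infty$. Rows and columns are labelled by the multi-indices $\bl,\bh\in\prod_{i=1}^k\{1,\dots,n_i\}$, in lexicographic order. We denote by $\nu$ the Lebesgue measure on $[-\pi,\pi]^k$ divided by $(2\pi)^k$, so that $\nu$ has total mass $1$.

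Every $f\in L^1([-\pi,\pi]^k)$ is regarded as $2\pi$-periodic in each variable. Its Fourier coefficients and its multilevel Toeplitz matrix are
\[
\hat f_\br=\int f(\bt)\,\E^{-\iota\langle\br,\bt\rangle}\dn(\bt),\quad \br\in\mathbb Z^k,
\qquad\qquad
T_\bn[f]=\big[\hat f_{\bl-\bh}\big]_{\bl,\bh},
\]
where $\iota^2=-1$. The opposite sign in the exponent amounts to replacing $f(\bt)$ by $f(-\bt)$, which affects none of the distribution results. The anti-identity matrix $Y_\bn=Y_{n_1}\otimes\dots\otimes Y_{n_k}=Y_N$ exchanges the indices $\bl$ and $\bn+\mathbf 1-\bl$. Hence
\begin{equation}\label{eq:entries}
Y_\bn T_\bn[f]=\big[\hat f_{2\bc-\bl-\bh}\big]_{\bl,\bh},\qquad \bc=\tfrac12(\bn+\mathbf 1),
\end{equation}
and this matrix is real symmetric when the Fourier coefficients are real.

\begin{definition}\label{def:distr}
Let $A_\bn$ be of size $N(\bn)$, and let $g$ be measurable on a set $D\subset\mathbb R^k$ of Lebesgue measure $0<\mu_k(D)<\infty$. We write $\{A_\bn\}_\bn\sim_\lambda g$ if
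\[
\lim_{\bn\to\infty}\frac1N\sum_{j=1}^N F(\lambda_j(A_\bn))=\frac1{\mu_k(D)}\int_D F(g(\bt))\,d\bt
\]
for all $F\in C_c(\mathbb C)$, the space of continuous functions with compact support. We write $\{A_\bn\}_\bn\sim_\sigma g$ if the same relation holds for all $F\in C_c(\mathbb R)$, with the singular values in place of the eigenvalues and $|g|$ in place of $g$.
\end{definition}

The distribution theory of Toeplitz matrices began with Szeg\H{o} \cite{GS}. It was carried over to singular values by Parter \cite{Parter} and Avram \cite{Avram}, and to multilevel $L^1$ symbols by Tyrtyshnikov and Zamarashkin \cite{TZ} and Tilli \cite{Tilli}. In place of these theorems we use the \emph{Fej\'er means}
\begin{equation}\label{eq:fejer}
f_\bn(\bt)=\frac1N\sum_{\bl,\bh}\hat f_{\bl-\bh}\,\E^{\iota\langle\bl-\bh,\bt\rangle}
\end{equation}
and the following classical fact.

\begin{lemma}[Fej\'er]\label{lem:fejer}
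If $f\in L^1([-\pi,\pi]^k)$, then $\varepsilon_\bn(f):=\int|f-f_\bn|\dn\to0$ as $\bn\to\infty$.
\end{lemma}

\begin{proof}
The map $f\mapsto f_\bn$ multiplies $\hat f_\br$ by $\prod_i\max(0,1-|r_i|/n_i)$, which tends to $1$. So the claim holds for every trigonometric polynomial $q$. The same map is the convolution with $\frac1N|\sum_{\bl}\E^{\iota\langle\bl,\bt\rangle}|^2$, a nonnegative function of $\nu$-integral $1$, and therefore it does not increase $L^1$ norms. Thus $\varepsilon_\bn(f)\le\varepsilon_\bn(q)+2\int|f-q|\dn$, and the last term is arbitrarily small for a suitable $q$.
\end{proof}

\section{Main results}\label{sec:main}

We begin with the spectral symbol, as it is defined in \cite{FFS}.

\begin{definition}\label{def:psi}
The function $\psi_{|f|}$ is defined on $[-2\pi,0]^k\cup[0,2\pi]^k$ by
\[
\psi_{|f|}(\bt)=
\begin{cases}
|f(\bt)|, & \bt\in[0,2\pi]^k,\\
-|f(\bt+2\pi\mathbf 1)|, & \bt\in[-2\pi,0]^k,\ \bt\ne\mathbf 0.
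\end{cases}
\]
\end{definition}

Let $f\in L^1([-\pi,\pi]^k)$ have real Fourier coefficients. Fix $\bn$ and write
\[
H=Y_\bn T_\bn[f]=\sum_{j=1}^N\lambda_jx_jx_j^T,
\]
where $\lambda_j\in\mathbb R$ and $x_1,\dots,x_N$ is an orthonormal basis of $\mathbb R^N$. To each eigenvector we attach the function
\[
p_j(\bt)=x_j^Tv(\bt),\qquad\text{where}\quad v(\bt)=\big[\E^{\iota\langle\bl-\bc,\bt\rangle}\big]_{\bl}\in\mathbb C^N.
\]

\begin{lemma}\label{lem:p}
With these assumptions and notation:
\begin{enumerate}
\item[\rm(a)] $\int|p_j|^2\dn=1$ and $\sum_j|p_j|^2=N$;
\item[\rm(b)] $\int f\,p_j^2\dn=\lambda_j$ and $\sum_j\lambda_j\bar p_j^{\,2}=Nf_\bn$;
\item[\rm(c)] $\int\big|\sum_jp_j^2\big|\dn\le\sqrt N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The vectors $x_j$ are real and orthonormal, while $\int vv^*\dn=I$ and $v^*v=N$.

(b) Formula \eqref{eq:entries} says that $H=\int f\,vv^T\dn$, so $\lambda_j=x_j^THx_j=\int f\,p_j^2\dn$. Moreover,
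\[
\sum_j\lambda_j\bar p_j^{\,2}=\bar v^TH\bar v=\sum_{\bl,\bh}\hat f_{2\bc-\bl-\bh}\,\E^{\iota\langle2\bc-\bl-\bh,\bt\rangle},
\]
and the change of index $\bl\mapsto2\bc-\bl$ turns this into the sum in \eqref{eq:fejer}.

(c) The function $\sum_jp_j^2=v^Tv=\sum_{\bl}\E^{\iota\langle2\bl-2\bc,\bt\rangle}$ is a sum of $N$ exponentials with distinct frequencies in $\mathbb Z^k$. Its $L^2(\nu)$ norm is therefore $\sqrt N$, and this bounds its $L^1(\nu)$ norm.
\end{proof}

We first treat the test functions $|x-t|$. Here and below we use the identity
\begin{equation}\label{eq:max}
\tfrac12\big(|a-b|+|a+b|\big)=\max(|a|,|b|),\qquad a,b\in\mathbb R.
\end{equation}

\begin{theorem}\label{thm:abs}
Let $f\in L^1([-\pi,\pi]^k)$ have real Fourier coefficients, let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $Y_\bn T_\bn[f]$, and put
\[
S_\bn(t)=\frac1N\sum_{j=1}^N|\lambda_j-t|,\qquad S(t)=\int\max(|f|,|t|)\dn.
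\]
Then, for every $\bn$ and every $t\in\mathbb R$,
\[
-2\varepsilon_\bn(f)-\frac{|t|}{\sqrt N}\ \le\ S_\bn(t)-S(t)\ \le\ \frac{|t|}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
The letters (a), (b), (c) refer to Lemma~\ref{lem:p}.

\emph{Upper bound.} Let $g=f$ where $|f|\le|t|$, and $g=|t|f/|f|$ elsewhere. Then $|g|\le|t|$ and $|f-g|+|t|=\max(|f|,|t|)$. Put $\gamma_j=\operatorname{Re}\int g\,p_j^2\dn$. By (b) and (a),
\[
\sum_j|\lambda_j-\gamma_j|\le\sum_j\int|f-g|\,|p_j|^2\dn=N\int|f-g|\dn.
\]
By (a) we also have $|\gamma_j|\le|t|$, so all the $\gamma_j$ lie on the same side of $t$. Hence, by (c),
\[
\sum_j|\gamma_j-t|=\Big|Nt-\operatorname{Re}\int g\sum_jp_j^2\dn\Big|\le N|t|+|t|\sqrt N.
\]
Adding the two inequalities and dividing by $N$ gives $S_\bn(t)\le S(t)+|t|/\sqrt N$.

\emph{Lower bound.} At every point, the function $\sum_j\max(|\lambda_j|,|t|)\,|p_j|^2$ is at least $N|f_\bn|$ by (b), and at least $N|t|$ by (a). Integrating it and using \eqref{eq:max}, we obtain
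\begin{equation}\label{eq:lower}
\frac{S_\bn(t)+S_\bn(-t)}2=\frac1N\sum_j\max(|\lambda_j|,|t|)\ge\int\max(|f_\bn|,|t|)\dn\ge S(t)-\varepsilon_\bn(f).
\end{equation}
Since $S$ is even, the upper bound at $-t$ reads $S_\bn(-t)\le S(t)+|t|/\sqrt N$. Inserting it in \eqref{eq:lower} gives $S_\bn(t)\ge S(t)-2\varepsilon_\bn(f)-|t|/\sqrt N$.
\end{proof}

The main theorem of \cite{FFS} now follows by linear interpolation.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and let $f\in L^1([-\pi,\pi]^k)$ have real Fourier coefficients. Then
\[
\{Y_\bn T_\bn[f]\}_\bn\sim_\lambda\psi_{|f|}
\]
over the domain $[-2\pi,0]^k\cup[0,2\pi]^k$.
\end{theorem}

\begin{proof}
The eigenvalues are real and $f$ is periodic, so we have to show that
\begin{equation}\label{eq:goal}
\lim_{\bn\to\infty}\frac1N\sum_{j=1}^NF(\lambda_j)=\int\frac{F(|f|)+F(-|f|)}2\dn
\end{equation}
for all $F\in C_c(\mathbb R)$. For the function $F(x)=|x-t|$, identity \eqref{eq:max} turns \eqref{eq:goal} into $S_\bn(t)\to S(t)$, which holds by Theorem~\ref{thm:abs} and Lemma~\ref{lem:fejer}. By linearity, \eqref{eq:goal} holds for the hat functions
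\[
\max(0,\delta-|x-t|)=\tfrac12|x-t-\delta|+\tfrac12|x-t+\delta|-|x-t|,\qquad t\in\mathbb R,\ \delta>0.
\]
Now let $F\in C_c(\mathbb R)$. Its piecewise linear interpolant $F_\delta$ on the grid $\delta\mathbb Z$ is a finite linear combination of hat functions, so it satisfies \eqref{eq:goal}. Replacing $F_\delta$ by $F$ changes each of the two averages in \eqref{eq:goal} by at most $\sup|F-F_\delta|$. By uniform continuity this tends to $0$ with $\delta$, and the proof is complete.
\end{proof}

The singular value distribution, which is an ingredient of the proof in \cite{FFS}, is here a consequence.

\begin{corollary}
If $f\in L^1([-\pi,\pi]^k)$ has real Fourier coefficients, then $\{Y_\bn T_\bn[f]\}_\bn\sim_\sigma f$ and $\{T_\bn[f]\}_\bn\sim_\sigma f$.
\end{corollary}

\begin{proof}
Since $Y_\bn$ is orthogonal, both matrices have the singular values $|\lambda_j|$. Apply \eqref{eq:goal} to $x\mapsto F(|x|)$.
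\end{proof}

\section{Further results and remarks}\label{sec:further}

Theorem~\ref{thm:abs} holds for every size, so it gives an error bound in \eqref{eq:goal}.

\begin{proposition}
Let $f\in L^1([-\pi,\pi]^k)$ have real Fourier coefficients, and let $F\in C^2(\mathbb R)$ have compact support. Then, for every $\bn$, the eigenvalues of $Y_\bn T_\bn[f]$ satisfy
\[
\bigg|\frac1N\sum_{j=1}^NF(\lambda_j)-\int\frac{F(|f|)+F(-|f|)}2\dn\bigg|
\le\int_{\mathbb R}\Big(\varepsilon_\bn(f)+\frac{|t|}{2\sqrt N}\Big)|F''(t)|\,dt.
\]
\end{proposition}

\begin{proof}
Integration by parts gives $F(x)=\frac12\int_{\mathbb R}|x-t|F''(t)\,dt$. By Fubini's theorem and \eqref{eq:max}, the difference on the left equals $\frac12\int_{\mathbb R}(S_\bn(t)-S(t))F''(t)\,dt$. Now apply Theorem~\ref{thm:abs}.
\end{proof}

The other two spectral symbols considered in \cite{FFS} are covered as well, because they produce the same right-hand side in \eqref{eq:goal}. The first, $\phi_{|f|}$, equals $|f(\bt)|$ on $[0,2\pi]^k$ and $-|f(-\bt)|$ on $[-2\pi,0)^k$; on the union of these cubes, the substitution $\bt\mapsto-\bt$ in the second one suffices. The other is $h_f=\psi_{|f_1|}\otimes\dots\otimes\psi_{|f_k|}$, for a separable $f=f_1\otimes\dots\otimes f_k$ with real Fourier coefficients. Its domain $[-2\pi,2\pi]^k$ consists of $2^k$ period cubes. Almost everywhere, $h_f$ equals $|f|$ on half of them and $-|f|$ on the other half.

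We close the section by comparing Theorem~\ref{thm:abs} with the Berezin--Lieb argument, as presented in \cite[Proposition~2.1]{CM}. The eigenvalues of a Hermitian Toeplitz matrix are averages of $f$ with nonnegative weights of the form $|p_j|^2$, and Jensen's inequality gives both bounds. Multiplication by $Y_\bn$ replaces these weights by the complex functions $p_j^2$, and two observations make up for this. First, the $p_j^2$ almost cancel when summed over $j$, which is why the two signs of $\pm|f|$ receive equal weight. Second, the upper bound holds at both $t$ and $-t$, so a lower bound is needed only for $S_\bn(t)+S_\bn(-t)$, where the signs of the eigenvalues play no role. At $t=0$ the upper bound reduces to the known trace norm inequality $\|T_\bn[f]\|_1\le N\int|f|\dn$; see \cite{ST}.

\section{Examples}\label{sec:examples}

Two exact computations show that neither of the two error terms in Theorem~\ref{thm:abs} can be omitted.

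\begin{example}
Let $f(\bt)=\E^{\iota\theta_1}$. Then $T_\bn[f]$ is the Kronecker product of a nilpotent shift of size $n_1$ and an identity matrix. It has $N/n_1$ singular values equal to $0$, and the others are equal to $1$. Also $f_\bn=(1-1/n_1)f$. Hence
\[
S_\bn(0)-S(0)=-\frac1{n_1}=-\varepsilon_\bn(f),
\]
and \eqref{eq:lower} holds with equality at $t=0$.
\end{example}

\begin{example}
Let $f=1$ and let $N$ be odd. Then $Y_\bn T_\bn[f]=Y_N$ has the eigenvalues $\pm1$ with multiplicities $(N\pm1)/2$. Here $\varepsilon_\bn(f)=0$, whereas $S_\bn(\pm1)-S(\pm1)=\mp1/N$.
\end{example}

\section{Conclusions}\label{sec:conclusion}

For every $f\in L^1([-\pi,\pi]^k)$ with real Fourier coefficients, we have derived the spectral distribution of $\{Y_\bn T_\bn[f]\}_\bn$ from one two-sided inequality and Fej\'er's theorem. The argument is the same for all $k$, for even and odd sizes, and for bounded and unbounded symbols. We have not tried to optimize the term $|t|/\sqrt N$. It would be interesting to know whether an equally direct proof exists for the preconditioned matrix-sequences studied in \cite{FFHMS,MP2}.

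\begin{thebibliography}{99}

\bibitem{Avram} F.~Avram. On bilinear forms in Gaussian random variables and Toeplitz matrices. \emph{Probab. Theory Related Fields}, 79:37--45, 1988.

\bibitem{BEGMSV} G.~Barbarino, S.-E.~Ekstr\"om, C.~Garoni, D.~Meadon, S.~Serra-Capizzano, and P.~Vassalos. Spectral properties of flipped Toeplitz matrices. arXiv:2312.06170.

\bibitem{Berezin} F.~A.~Berezin. Covariant and contravariant symbols of operators. \emph{Math. USSR-Izv.}, 6:1117--1151, 1972.

\bibitem{CM} T.~Camper and M.~Mitkovski. A semi-classical Szeg\H{o}-type limit theorem for Toeplitz operators. arXiv:2411.19298.

\bibitem{CW} R.~V.~Chacon and J.~B.~Walsh. One-dimensional potential embedding. In \emph{S\'eminaire de Probabilit\'es X}, Lecture Notes in Math. 511, pages 19--23. Springer, 1976.

\bibitem{FFHMS} P.~Ferrari, I.~Furci, S.~Hon, M.~A.~Mursaleen, and S.~Serra-Capizzano. The eigenvalue distribution of special 2-by-2 block matrix-sequences with applications to the case of symmetrized Toeplitz structures. \emph{SIAM J. Matrix Anal. Appl.}, 40, 2019. arXiv:1810.03326.

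\bibitem{FFS} P.~Ferrari, I.~Furci, and S.~Serra-Capizzano. Multilevel symmetrized Toeplitz structures and spectral distribution results for the related matrix sequences. \emph{Electron. J. Linear Algebra}, 37, 2021. arXiv:2011.10835.

\bibitem{GS} U.~Grenander and G.~Szeg\H{o}. \emph{Toeplitz Forms and Their Applications}. Second edition. Chelsea, New York, 1984.

\bibitem{Lieb} E.~H.~Lieb. The classical limit of quantum spin systems. \emph{Comm. Math. Phys.}, 31:327--340, 1973.

\bibitem{MP1} M.~Mazza and J.~Pestana. Spectral properties of flipped Toeplitz matrices and related preconditioning. \emph{BIT}, 59:463--482, 2019.

\bibitem{MP2} M.~Mazza and J.~Pestana. The asymptotic spectrum of flipped multilevel Toeplitz matrices and of certain preconditionings. \emph{SIAM J. Matrix Anal. Appl.}, 42, 2021. arXiv:2011.08372.

\bibitem{Parter} S.~V.~Parter. On the distribution of the singular values of Toeplitz matrices. \emph{Linear Algebra Appl.}, 80:115--130, 1986.

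\bibitem{PW} J.~Pestana and A.~J.~Wathen. A preconditioned MINRES method for nonsymmetric Toeplitz matrices. \emph{SIAM J. Matrix Anal. Appl.}, 36:273--288, 2015.

\bibitem{ST} S.~Serra-Capizzano and P.~Tilli. On unitarily invariant norms of matrix-valued linear positive operators. \emph{J. Inequal. Appl.}, 7:309--330, 2002.

\bibitem{Tilli} P.~Tilli. A note on the spectral distribution of Toeplitz matrices. \emph{Linear Multilinear Algebra}, 45:147--159, 1998.

\bibitem{TZ} E.~E.~Tyrtyshnikov and N.~L.~Zamarashkin. Spectra of multilevel Toeplitz matrices: advanced theory via simple matrix relationships. \emph{Linear Algebra Appl.}, 270:15--27, 1998.

\end{thebibliography}

\end{document}
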